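# Resolution Limits of Amortized Feedback: When Finer Policy Storage Undoes a Backward Sweep

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bellman-gradient (BG) refinement takes one Newton step per date, differentiating rollouts through the policies already stored at later dates. We ask whether those policies can be stored too finely. For baseline action error $\epsilon$ and storage resolution $h\ll\epsilon$, the answer depends on $\lambda=\epsilon^3/h^2$. If $\lambda$ is small and the optimal closed loop is mean-square stable, one sweep has error $O(\epsilon^2)$ at every horizon. If $\lambda$ is large, the error can return to order $\epsilon$ within $O(\log\log(1/\epsilon))$ dates. This happens for every storage rule accurate at scale $h$, in every regular nonquadratic problem whose scalar action steers a noise-free coordinate. At horizon $T$, the worst-case error of stable, accurate storage has exact order $\min\{\epsilon,\epsilon^2\max(1,\lambda)^{2^{T-1}-1}\}$. In an explicit sensing problem, an arbitrarily small ripple on a constant baseline triggers the failure while static correction remains second order. There, exact storage requires precisely $2T-2$ derivatives of the baseline. The lower bounds hold with exact derivatives, a curvature floor, a step cap and exact acceptance.

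## 1. Introduction

A stored policy is used twice in a backward sweep. It is executed at its own date, and it is differentiated at every earlier date. Execution benefits from fine detail, whereas differentiation magnifies it.

Huh (2026) introduced backward BG refinement and proved that it turns a baseline error $\epsilon$ into $O(\epsilon^2)$ under uniform storage and regularity constants. That paper also identifies regression as a place where precision is lost, which suggests refining the storage. Our question is what happens when one does so. Would a perfect memory give the best sweep?

It would not. A tail error $e$ changes the continuation value by only $e^2$. If that error varies on scale $h$, however, it changes the action curvature by $e^2/h^2$. The preceding Newton step has length $\epsilon$, so the next error is about

$$
e_{\rm new}\approx\epsilon^2+\epsilon\,e^2/h^2. \tag{1.1}
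$$

This recursion stays at order $\epsilon^2$ exactly when $h\gtrsim\epsilon^{3/2}$.

We prove that (1.1) is both an upper and a lower bound, up to constants and until the error saturates. This determines the worst-case order at every fixed horizon. The lower bound assumes only that storage is accurate, so it applies to nonlinear regression rules as well as linear ones. An explicit problem then shows the same instability for arbitrarily smooth baselines.

Sections 3–4 specify the model and the sweep, and Section 5 gives the bounds. Technical Appendix A proves the continuation estimate. Technical Appendix B analyzes the explicit problem.

## 2. Related work and positioning

**Rollout improvement and storage.** Bagnell et al. (2003) and Huré et al. (2021) construct policies backward through fitted future feedback. The closest result is Huh (2026, Theorem 5.3 and Corollary 5.4), from which we take the sweep, the quadratic factorization of the advantage and the treatment of rejected proposals. Its storage constant converts node errors into unscaled $C^2$ errors and has order $h^{-2}$ for splines. Its second-order conclusion keeps that constant bounded, so it does not cover refinement and is consistent with our lower bounds. Inserting $h^{-2}$ in its recursion keeps the continuation term below the Newton term only for $h\gtrsim\epsilon^{1/2}$. We obtain the scale $\epsilon^{3/2}$ and prove it necessary.

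**Newton iteration and loss of derivatives.** Policy iteration is a Newton method (Puterman and Brumelle, 1979), and Santos and Rust (2004) track the mesh dependence of its convergence constants. Tang, Tran and Zhang (2023) repair a loss of regularity in continuous-time policy iteration by adding viscosity. Gomes et al. (2026) give a convergence criterion for a smoothed Newton iteration at small viscosity. Smoothing to compensate for lost derivatives is the Nash–Moser idea (Moser, 1966). In these works the loss accumulates over iterations. Here it accumulates over the dates of a single sweep, and we determine how much smoothing is needed. The mesh restriction and the alternating mode in Section 5.4 follow classical finite-difference stability analysis (Courant, Friedrichs and Lewy, 1928).

**Other instabilities.** Fitted value iteration can diverge because its approximation operator expands errors (Tsitsiklis and Van Roy, 1996). Rollout gradients can explode under chaotic dynamics (Metz et al., 2021). The failure below occurs even with exact storage and discounted integrator dynamics.

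## 3. Control model and error coordinates

### 3.1 Dynamics and regularity

Let $s_{t+1}=\mathcal T_t(s_t,u_t,\omega_{t+1})$ for $t<T$, with $s_t\in\mathbb R^d$, $u_t\in\mathbb R^{d_u}$ and independent noises. Costs are discounted by $\gamma\in(0,1]$. We assume finite values and an optimal feedback $\pi^\star$ satisfying the Bellman equation. Measure actions from the optimum:

$$
A_t(s,v)=Q_t^\star(s,\pi_t^\star(s)+v)-V_t^\star(s),\qquad
F_t(s,v,\omega)=\mathcal T_t(s,\pi_t^\star(s)+v,\omega).
$$

These coordinates are used only in the analysis. Fix a step-cap radius $r>0$, and call $\{(s,v):|v|\le r+1\}$ the tube.

**Assumption 3.1 (Regularity and stability).** There are constants $0<\mu\le1\le L$ and an integer $n_0\ge1$ such that:

- **(a)** On the tube, $A_t$ is $C^4$, its derivatives of orders two to four are bounded by $L$, and $A_{t,vv}\succeq2\mu I$.
- **(b)** On the tube, $F_t$ is $C^2$ in $(s,v)$. Its first and second derivatives are bounded by $\Lambda_t(\omega)\ge1$, where $\mathbb E\Lambda_t^4\le L$.
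- **(c)** The Jacobian $J$ of any $n_0$ consecutive optimal closed-loop transitions satisfies $\gamma^{n_0}\mathbb E\|J\|^2\le1/4$.

Condition (c) only makes constants independent of the horizon. It is vacuous for $n_0>T$. Since $A_t$ and its gradient vanish at $v=0$, (a) gives

$$
\mu|v|^2\le A_t(s,v)\le\tfrac L2|v|^2. \tag{3.1}
$$

### 3.2 A controlled coordinate with little noise

The general lower bound needs two further features.

**Assumption 3.2 (Nonquadratic cost and a steered coordinate).** The action is scalar. There are $L$-Lipschitz functions $\psi_t:\mathbb R^d\to\mathbb R$ and $\chi_t:\mathbb R^d\to[0,1]$ with $\sup\chi_t=1$, and a number $\sigma\ge0$, such that whenever $\chi_t(s)>0$:

- **(a)** If $t=T-1$, then $A_{t,vvv}(s,0)\ge\mu$.
- **(b)** If $t<T-1$, there is a deterministic $C^1$ function $z$ on $[-\mu,\mu]$, with $|z'|\ge\mu$, such that

$$
\mathbb E|\psi_{t+1}(F_t(s,v,\omega))-z(v)|^2\le\sigma^2,\qquad
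\mathbb E\,\chi_{t+1}(F_t(s,v,\omega))^2\ge\mu .
$$

The cutoffs $\chi_t$ restrict these requirements to regions reached with positive probability. The sign in (a) can be reversed by replacing $u$ with $-u$. Condition (a) excludes LQG, where Newton steps are exact.

Gaussian belief models supply a natural coordinate with $\sigma=0$. A sensing action changes the next Kalman covariance, and that covariance does not depend on the next observation. The other state coordinates may be noisy.

## 4. Policy correction at a given resolution

### 4.1 Local correction and acceptance

The baseline satisfies $\max_t\|\pi_t^0-\pi_t^\star\|_\infty\le\epsilon$. For stored policies $\bar\pi_t$, put $x_t=\bar\pi_t-\pi_t^\star$ and $D_t=V_t^{\bar\pi}-V_t^\star\ge0$. Subtracting Bellman equations gives

$$
D_t(s)=A_t(s,x_t(s))+\gamma\,\mathbb E D_{t+1}(F_t(s,x_t(s),\omega)),\qquad D_T=0. \tag{4.1}
$$

At a date-$t$ node $s$, the action value under the stored tail is, up to a constant,

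$$
q(v)=A_t(s,v)+Z(v),\qquad Z(v)=\gamma\,\mathbb E D_{t+1}(F_t(s,v,\omega))\ge0. \tag{4.2}
$$

The anchor is $v=\pi_t^0(s)-\pi_t^\star(s)$. Let $\widetilde B$ be $\nabla^2q(v)$ with eigenvalues floored at a fixed $\beta\in(0,\mu]$. The proposal $p(v)$ adds the step $-\widetilde B^{-1}\nabla q(v)$ to $v$, shortened to length $r$ if necessary. The label is $y=p(v)$ if $q(p(v))<q(v)$, and $y=v$ otherwise. In either case,

$$
q(y)=\min\{q(v),q(p(v))\}. \tag{4.3}
$$

The sweep stores these labels and moves to date $t-1$. This is Algorithm 1 of Huh (2026) without sampling error. Its deployment cap is inactive for the $O(\epsilon)$ displacements below. *Static* BG uses the baseline tail in place of the stored tail.

### 4.2 Stable and accurate storage

At each date the nodes $s_i$ form a locally finite set. In error coordinates, a storage rule maps bounded labels $y_i$ to a $C^2$ function $x$ that is bounded together with its first two derivatives. Define

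$$
\|x\|_h=\|x\|_\infty+h\|\nabla x\|_\infty+\tfrac12h^2\|\nabla^2x\|_\infty .
$$

For a fixed constant $\kappa$, the rule is **stable at scale $h$** if

$$
\|x\|_h\le\kappa\bigl(\sup_i|y_i|+h^2\bigr). \tag{4.4}
$$

It is **accurate at scale $h$** if, for every bounded Lipschitz $g$,

$$
\|x-g\|_\infty\le\kappa\bigl(\sup_i|y_i-g(s_i)|+h\operatorname{Lip}g+h^2\bigr). \tag{4.5}
$$

The $h^2$ terms allow for the error in representing $\pi_t^\star$. Accuracy at one scale implies accuracy at every coarser scale.

For example, use the target actions as coefficients of tensor cubic B-splines on $h\mathbb Z^d$. This operator is local, reproduces affine functions, and has basis derivatives of sizes $h^{-1}$ and $h^{-2}$. Taylor's formula therefore gives both properties whenever $\pi_t^\star$ has bounded continuous second derivatives.

## 5. Guarantees and lower bounds

Throughout Sections 5.1–5.3, $0<h\le\epsilon$ and $\lambda=\epsilon^3/h^2$. Positive constants $c,C$ depend only on $\gamma,\mu,L,n_0,r,\beta,\kappa$, and $\epsilon$ is sufficiently small in terms of them. In statements with constants $c_T,C_T$, the constants and the smallness requirement may also depend on $T$.

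### 5.1 Accuracy above the critical scale

**Lemma 5.1 (Continuation error at scale $h$).** Under Assumption 3.1, if $\|x_j\|_h\le e\le ch$ for all $j>t$, then on the tube

$$
|\nabla Z|\le Ce^2/h,\qquad\|\nabla^2Z\|\le Ce^2/h^2 .
$$

Technical Appendix A gives the proof. The lemma permits policy curvature $e/h^2$ to be large.

**Theorem 5.2 (Stable storage).** Suppose Assumption 3.1 holds and storage is stable at scale $h$.

1. If $\lambda\le c$, then $\max_t\|x_t\|_h\le C\epsilon^2$ for every horizon.
2. For every $\lambda$,

$$
\max_t\|x_t\|_h\le C_T\min\bigl\{\epsilon,\ \epsilon^2\max(1,\lambda)^{2^{T-1}-1}\bigr\}.
$$

*Proof.* *Correction and acceptance.* Suppose $e=\max_{j>t}\|x_j\|_h\le ch$, with $e=0$ at the last date. After reducing $c$, Lemma 5.1 gives $\nabla^2q\succeq\mu I$, so the floor is inactive. The uncapped proposal is

$$
p=(\nabla^2q(v))^{-1}\bigl[A_{vv}v-A_v+\nabla^2Z\,v-\nabla Z\bigr].
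$$

Since $h\le\epsilon$, this gives $|p|\le C(\epsilon^2+\epsilon e^2/h^2)\le C\epsilon$. Thus the cap is inactive too. Expanding $q(y)\le q(p)$ around zero gives

$$
\tfrac\mu2|y|^2-|\nabla Z(0)||y|\le C|p|^2+|\nabla Z(0)||p|,
$$

so $|y|\le C(|p|+e^2/h)$. Stability now yields

$$
\|x_t\|_h\le C_0\bigl(\epsilon^2+\epsilon e^2/h^2\bigr). \tag{5.1}
$$

*Small $\lambda$.* Take $C_0\ge1$ and $4C_0^2\lambda\le1$. Then $h\ge\epsilon^{3/2}$, so $2C_0\epsilon^2\le ch$ for small $\epsilon$. Equation (5.1) preserves the bound $2C_0\epsilon^2$, which proves part 1.

*General $\lambda$.* Equations (3.1) and (4.1)–(4.3) give

$$
\mu|y|^2\le q(y)\le q(v)\le C\epsilon^2+C\sum_{j>t}\|x_j\|_\infty^2 .
$$

By stability and induction, $\|x_t\|_h\le C_T\epsilon$. In particular, all stored maps stay in the tube.

Put $w_n=\epsilon^2\max(1,\lambda)^{2^{n-1}-1}$, so that $\epsilon w_n^2/h^2\le w_{n+1}$. The last date has error at most $C_1w_1$. If the last $n$ dates have error at most $C_nw_n\le ch$, then (5.1) bounds the last $n+1$ by $C_{n+1}w_{n+1}$. Either this induction reaches $n=T$, or $C_nw_n>ch$ for some $n<T$. In the second case $w_T\ge w_{n+1}\ge c_T\epsilon$, and the bound $C_T\epsilon$ suffices. ∎

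### 5.2 Amplification below the critical scale

The next lemma converts oscillation in continuation *values* into error in Newton proposals. It needs no upper bound on the derivatives of the tail.

**Lemma 5.3 (Attainable proposals).** Let the action be scalar, let Assumption 3.1(a) hold, and let $Z$ be $C^2$. Suppose an interval of length $w$ in $[\epsilon/2,\epsilon]$ contains four increasing points between which $Z$ successively rises, falls and rises by at least $\Delta$. If

$$
\epsilon^2\le e'\le\min\{\epsilon/4,\ c\,\epsilon\Delta/w^2\},
$$

then every number in $[0,e']$ equals $p(v)$ for some anchor $v\in[\epsilon/2,\epsilon]$.

*Proof.* The mean value theorem gives $v_1<v_2<v_3$ in the interval with

$$
Z'(v_1),\ -Z'(v_2),\ Z'(v_3)\ \ge\ \Delta/w .
$$

For $a\in\{0,e'\}$, put $f_a(v)=q'(v)/(v-a)$. The derivative of its part $A_v/(v-a)$ is

$$
\frac{A_{vv}(v-a)-A_v}{(v-a)^2}=O(e'/\epsilon^2).
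$$

For small $c$, that part therefore varies by less than $\Delta/(\epsilon w)$ on the interval. The remaining part $Z'/(v-a)$ has alternating signs at the $v_i$ and modulus at least $\Delta/(\epsilon w)$. Hence

$$
f_a(v_1)>f_a(v_2)<f_a(v_3).
$$

Consider the continuous uncapped proposal $\tilde p(v)=v-q'(v)/\max\{q''(v),\beta\}$. Somewhere in $(v_2,v_3)$ we have $f_{e'}'>0$. There $q'<(v-e')q''$, so $\tilde p>e'$.

Also $f_0(v_1)\ge2\mu>\beta$. Follow $f_0$ from $v_1$ until it first reaches $\max\{\beta,f_0(v_2)\}$. At some intermediate point, $f_0>\beta$ and $f_0'<0$. There $\max\{q'',\beta\}<q'/v$, so $\tilde p<0$.

By continuity, $\tilde p$ takes every value in $[0,e']$. The corresponding steps have length at most $\epsilon<r$ and are not capped. ∎

**Theorem 5.4 (Accurate storage amplifies errors).** Suppose Assumptions 3.1(a,b) and 3.2 hold with $\sigma\le h$, and storage is accurate at scale $h$. If $\lambda\ge C$, there is a baseline with error at most $\epsilon$ for which, at some date,

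$$
\|x_t\|_\infty\ge c\min\bigl\{\epsilon,\ \epsilon^2(c\lambda)^{2^{T-1}-1}\bigr\}. \tag{5.2}
$$

In particular, the error is at least $c\epsilon$ once $T\ge2+\log_2\log_2(1/\epsilon)$.

*Proof.* Put $c_1=\mu/(4L)$. We choose, in order, a small $\eta\le1/2$, large $R$ and $M\ge\max\{1/\eta,1/c_1\}$, and a small $c_2$. We then require $c_1c_2\lambda\ge M$, which implies $h\le\epsilon^{3/2}$, and take $\epsilon$ small.

*Amplitudes.* Set

$$
e_0=0,\qquad e_1=c_1\epsilon^2,\qquad e_{n+1}=c_2\epsilon e_n^2/h^2\quad(n\ge1).
$$

Thus $e_n=c_1\epsilon^2(c_1c_2\lambda)^{2^{n-1}-1}$. If $e_n<h$ for all $n<T$, use this sequence through $n_*=T$.

Otherwise let $N<T$ be the first index with $e_N\ge h$. If $N\ge2$, replace $e_N$ by $\min\{e_N,Mh\}$. End the sequence at $n_*=N+1$ with $e_{n_*}=c_2\epsilon$. In both cases, for $1\le n<n_*$,

$$
\max\{\epsilon^2,Me_n\}\le e_{n+1}\le c_2\epsilon\min\{1,e_n^2/h^2\}. \tag{5.3}
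$$

We prove the following claim by induction on $n\le n_*$. At date $t=T-n$, anchors in $[0,\epsilon]$ can produce any prescribed labels in $[0,e_n]$ at nodes where $\chi_t>0$, and labels of modulus at most $Ce_{n-1}$ at the other nodes.

*Last date.* Here $q=A$. Where $\chi_{T-1}>0$,

$$
p(v)=\frac{A_{vvv}(s,0)v^2/2+O(v^3)}{A_{vv}(s,v)}\in[c_1v^2,Cv^2].
$$

The proposal is accepted for $0<v\le\epsilon$, and anchor zero gives label zero at every node. Continuity proves the claim for $n=1$.

*Storage.* Given the claim at $n$, prescribe the values of

$$
g_n=e_n\chi_t\sin^2\!\bigl(\psi_t/(Rh)\bigr)\quad(n<n_*),\qquad g_{n_*}=e_{n_*}\chi_t .
$$

Accuracy and (5.3) give

$$
\|x_t-g_n\|_\infty\le\kappa\bigl(C/M+Lh+L/R+h^2/e_n\bigr)e_n\le\eta e_n. \tag{5.4}
$$

In particular $\|x_t\|_\infty\le2e_n$. Summing (3.1) along (4.1) gives

$$
\|D_t\|_\infty\le3Le_n^2,\qquad\|D_{t+1}\|_\infty\le3L\eta^2e_n^2. \tag{5.5}
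$$

Dominated convergence in (4.1) shows that these functions have bounded continuous derivatives through order two.

*Continuation.* Let $n<n_*$, and fix a node at date $t-1$ with $\chi_{t-1}>0$. Write $F=F_{t-1}(s,v,\omega)$. By (5.4), $\sigma\le h$ and $R\ge1/\eta$,

$$
\bigl\|x_t(F)-e_n\chi_t(F)\sin^2(z(v)/(Rh))\bigr\|_{L^2}\le2\eta e_n .
$$

Where the squared sine vanishes, (3.1) and (5.5) give $Z(v)\le5L\eta^2e_n^2$. Where it equals one, $Z(v)\ge\gamma\mu(\sqrt\mu-2\eta)^2e_n^2$. For small $\eta$, these levels differ by at least $\Delta=\gamma\mu^2e_n^2/8$.

Because $|z'|\ge\mu$, the interval of length $w=3\pi Rh/\mu\le\epsilon/2$ starting at $\epsilon/2$ contains a low, a high, a low and a high point in that order. By (5.3) and the choice of $c_2$, Lemma 5.3 supplies every proposal in $[0,e_{n+1}]$.

*Acceptance.* Each of these proposals satisfies

$$
q(p)\le\tfrac L2e_{n+1}^2+3Le_n^2<\mu\epsilon^2/4\le q(v)
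$$

for small $c_2$, so it is accepted. At nodes where $\chi_{t-1}=0$, use anchor zero. Then $\mu y^2\le q(y)\le q(0)\le3Le_n^2$. This proves the claim at $n+1$.

At the final constructed date, (5.4) gives $\|x_t\|_\infty\ge e_{n_*}/2$, which is (5.2). The nodes are locally finite, so the anchors extend to smooth functions with values in $[0,\epsilon]$. The last assertion follows from $c_1c_2\lambda\ge2$. ∎

By (3.1), a policy error of order $\epsilon$ leaves a value gap of order at least $\epsilon^2$ at some state. Fourth-order value accuracy is therefore lost as well.

### 5.3 The exact worst-case order

Let $W_T(\epsilon,h)$ be the supremum of $\max_t\|x_t\|_\infty$ over baselines with error at most $\epsilon$.

**Corollary 5.5 (Resolution law).** Suppose Assumptions 3.1 and 3.2 hold, $\sigma\le h\le c\epsilon$, and storage is both stable and accurate at scale $h$. Then, up to factors $c_T$ and $C_T$,

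$$
W_T(\epsilon,h)\asymp\min\Bigl\{\epsilon,\ \epsilon^2\max\bigl(1,\epsilon^3/h^2\bigr)^{2^{T-1}-1}\Bigr\}. \tag{5.6}
$$

*Proof.* Theorem 5.2 gives the upper bound, and Theorem 5.4 gives the lower bound for $\lambda\ge C$. For $\lambda<C$, prescribe $c_1\epsilon^2\chi_{T-1}$ at the last date, as in the preceding proof. Equation (4.5) and $h\le c\epsilon$ give error at least $c_1\epsilon^2/2$. ∎

For $h=\epsilon^\alpha$ with $\alpha>1$ and any $T\ge2$, the worst-case order equals two exactly when $\alpha\le3/2$. It falls to one at

$$
\alpha=\frac32+\frac1{2^T-2}.
$$

This exponent is $2$, $5/3$ and $11/7$ for $T=2,3,4$.

**Transition noise.** Suppose $F_t=f_t(s,v)+\tau\xi$, with $\xi$ standard Gaussian and $h\le\tau\le c\epsilon$. Differentiating the Gaussian density gives $\|\nabla^jZ\|\le C\tau^{-j}\|D_{t+1}\|_\infty$ for $j=1,2$. This replaces Lemma 5.1 and proves the upper bound in (5.6) with $\tau$ in place of $h$. If Assumption 3.2 holds with $\sigma\le C\tau$, the lower bound also holds at that scale, because accuracy passes to coarser scales. The effective resolution is thus $\max\{h,\tau\}$.

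### 5.4 An explicit problem with smooth baselines

The baselines in Theorem 5.4 vary from node to node. The following problem shows that such roughness is unnecessary. Take $\gamma<1$, zero terminal cost, and

$$
s_{t+1}=s_t+u_t,\qquad\ell(u)=\tfrac12u^2+\tfrac13u^3+\tfrac14u^4. \tag{5.7}
$$

Then $\ell''\ge2/3$, $\pi^\star=0$ and $A_t=\ell$. Both assumptions hold with $\mu=1/3$, $\chi_t=1$, $\psi_t(s)=s$ and $\sigma=0$.

Near its optimum, this is a sensing problem. Let an observation of a static Gaussian variable raise its log-precision by $\bar u+u$, where $\bar u>0$ is a nominal rate. Let $s_t$ be log-precision minus $t\bar u$. The stage cost $\ell(u)+\gamma u-(1-\gamma)s$ and terminal cost $-s$ charge for information and for posterior entropy. They give $V_t^\star(s)=-s$ and exactly the same sweep as (5.7).

We consider two storage rules:

- **Exact storage** retains the label at every state.
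- **Lattice storage** has nodes $h\mathbb Z$ and stores alternating labels $m+(-1)^ib$ as $m+\alpha_0b\,\varphi(s/h)$. Here $\alpha_0>0$, and $\varphi$ is even and $C^2$, with $\varphi(z+1)=-\varphi(z)$, $\varphi(0)=1$ and $\varphi''(0)=-B<0$.

The B-spline rule of Section 4.2 has $\alpha_0=1/3$, and cubic spline interpolation has $\alpha_0=1$. Both have $\varphi(z)=1-6z^2+4z^3$ on $[0,1]$. Constants below may depend on $\alpha_0$ and $\varphi$.

**Theorem 5.6 (Instability from an arbitrarily small ripple).** In (5.7), let $a>0$ be small, let $0<\delta\le a/2$, and set

$$
\pi_t^0\equiv-a\quad(t<T-1),\qquad\pi_{T-1}^0(s)=-a+\delta\cos(\pi s/h).
$$

Use exact storage, or lattice storage with $a/h$ an even integer. Put $\lambda=a^3/h^2$. There is $c>0$ such that, if

$$
c\lambda\ge2,\qquad\delta(c\lambda)^{T-1}\ge1,
$$

then backward BG has $\|x_t\|_\infty\ge ca$ at some date. If also $\delta\le ah^2$, static BG with the same baseline and storage has error at most $Ca^2$ at every date.

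Technical Appendix B gives the proof. For these baselines, refreshing the tail loses a full order of accuracy relative to keeping it fixed.

**Corollary 5.7 (Two derivatives per date).** Use exact storage in (5.7), and fix $T\ge2$ and an integer $j\ge0$. Consider $C^j$ baselines whose derivatives of orders $0,\ldots,j$ are bounded by $\epsilon$. If $j\ge2T-2$, all have backward error $O(\epsilon^2)$. If $j<2T-2$, some real-analytic member has error at least $c\epsilon$.

*Proof.* For the lower bound, take $a=\epsilon/2$ and $\delta=(\epsilon/4)(h/\pi)^j$ in Theorem 5.6. Then $\delta(c\lambda)^{T-1}\to\infty$ as $h\to0$.

For the upper bound, index by the number $n$ of remaining dates. We show that $x_n=O(\epsilon^2)$ and $D_n=O(\epsilon^4)$ in $C^{j-2n+2}$, starting from $D_0=0$. Let $v$ be the current baseline, $G=\gamma D_n'(s+v)$ and $H=\gamma D_n''(s+v)$. The proposal is

$$
p=\frac{v^2+2v^3+vH-G}{\ell''(v)+H}.
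$$

Along the step, $q''=1+O(\epsilon)$, so every nonzero step is accepted and $x_{n+1}=p$. This formula has two fewer derivatives than $D_n$ when $n\ge1$. Together with (4.1), it gives the claimed bounds through $n=T$. ∎

## 6. Discussion and conclusion

Storage in backward BG also regularizes the derivatives seen at earlier dates. Under the stated assumptions, worst-case second-order accuracy requires storage or transition noise to smooth the continuation at scale $\epsilon^{3/2}$. A less accurate baseline therefore calls for a coarser tail.

Theorem 5.2 gives two ways to respect this limit. Rollouts can use a map stable at the critical scale while deployment uses a finer fit of the labels. Alternatively, successive sweeps can use $h_k=\epsilon_k$, where $\epsilon_k$ bounds the current error. This gives $\epsilon_{k+1}=C\epsilon_k^2$ uniformly in the horizon.

**Scope.** The results concern population derivatives, interior optima and unweighted supremum norms. The derivative bounds exclude globally quartic state costs. The lower bounds use scalar actions, and the smooth-baseline results are proved only for (5.7). The exponents are sharp, but the threshold constants are not identified. We do not claim that the experiments of Huh (2026) lie in the unstable regime.

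---

# Technical Appendix

## A. Proof of Lemma 5.1

**Stage errors.** Taylor's formula gives $A_j(s,v)=v^\top M_j(s,v)v$, where

$$
M_j(s,v)=\int_0^1(1-\theta)A_{j,vv}(s,\theta v)\,d\theta
$$

is bounded together with its first two derivatives. Since $h\le1$ and $\|x_j\|_h\le1$, the chain rule gives $\|M_j(\cdot,x_j)\|_h\le C$. The norm $\|\cdot\|_h$ is submultiplicative, so

$$
\|A_j(\cdot,x_j)\|_h\le Ce^2. \tag{A.1}
$$

**Closed-loop flow.** The transition $s\mapsto F_j(s,x_j(s),\omega)$ has first derivative bounded by $2\Lambda_j$. Its second derivative is bounded by $\Lambda_j(4+2e/h^2)\le C\Lambda_j/h$.

Let $X_i$ be the flow over $i\le n_0$ such transitions from a date after $t$. Let $\Pi$ be the product of the envelopes in that block. Then $\mathbb E\Pi^4\le L^{n_0}$ and

$$
\|\nabla X_i\|\le C\Pi,\qquad\|\nabla^2X_i\|\le C\Pi^2/h. \tag{A.2}
$$

Drive the optimal flow $X_i^\star$ with the same initial state and noise. Induction gives $|X_i-X_i^\star|\le Ce\Pi$. The corresponding one-step Jacobians differ by at most the current envelope times $|X_i-X_i^\star|+e+e/h$. Telescoping their products gives

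$$
\|\nabla X_{n_0}-\nabla X_{n_0}^\star\|\le C(e/h)\Pi^2 .
$$

For $e/h\le c$, Assumption 3.1(c) therefore implies

$$
\gamma^{n_0}\mathbb E\|\nabla X_{n_0}\|^2\le\tfrac9{16},\qquad
\gamma^{n_0}\mathbb E\|\nabla X_{n_0}\|\le\tfrac34. \tag{A.3}
$$

**Summation.** Unroll (4.1) for $n_0$ dates, or to $T$ if it comes first, and set $D_j=0$ for $j\ge T$. The envelopes justify differentiation under the expectation. Equations (A.1)–(A.3) give

$$
\begin{aligned}
\|\nabla D_j\|_\infty&\le Ce^2/h+\tfrac34\|\nabla D_{j+n_0}\|_\infty,\\
\|\nabla^2D_j\|_\infty&\le Ce^2/h^2+(C/h)\|\nabla D_{j+n_0}\|_\infty+\tfrac9{16}\|\nabla^2D_{j+n_0}\|_\infty .
\end{aligned}
$$

Summing the geometric series bounds these norms by $Ce^2/h$ and $Ce^2/h^2$. Applying the chain rule to (4.2) proves the lemma. ∎

## B. Proof of Theorem 5.6

We may assume $\lambda$ is as large as needed, so $h\le a^{3/2}$. Index by the number $n$ of remaining dates. All functions are $2h$-periodic, and

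$$
D_n(s)=\ell(x_n(s))+\gamma D_{n-1}(s+x_n(s)),\qquad D_0=0. \tag{B.1}
$$

Periodicity gives $\|D_n'\|_\infty\le h\|D_n''\|_\infty$ and $\operatorname{osc}D_n\le h^2\|D_n''\|_\infty$.

### B.1 A single correction

At the last date, the accepted label for a small anchor $v$ is

$$
\nu(v)=\frac{v^2+2v^3}{1+2v+3v^2}.
$$

For small negative $v$, we have $\nu(v)\ge v^2/2$ and $\nu'(v)\le-|v|$.

At earlier dates, put $G=\gamma D_n'(s-a)$ and $H=\gamma D_n''(s-a)$. The uncapped proposal is

$$
P(G,H)=-a+\frac{a-a^2+a^3-G}{\max\{1-2a+3a^2+H,\ \beta\}} .
$$

Write $\bar x=P(0,0)$, so that $a^2/2\le\bar x\le2a^2$. We use two facts.

**Regular step.** On $|H|\le1/10$ and $|G|\le h$, the floor and cap are inactive, $P(0,\cdot)$ is convex, and

$$
|P|\le a/4,\qquad-2a\le P_H\le-a/2,\qquad|P_G|\le2. \tag{B.2}
$$

If $\|D_n''\|_\infty\le1/10$, every proposal is of this kind. It is accepted because $\ell(-a)-\ell(P)\ge a^2/4$, whereas $\operatorname{osc}D_n\le a^3$.

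**Failed step.** Fix $\theta\in(0,1/10]$, and suppose $|H|\ge\theta$ and $|G|\le Ch$ at a node. For small $a$, the denominator in $P$ is at least $\beta$ and lies outside $(1-\theta/2,1+\theta/2)$. The numerator is $a+O(a^{3/2})$. Hence the cap is inactive and $|P|\ge\theta a/4$. Whether the proposal is accepted or rejected, the label has modulus at least $\theta a/4$.

### B.2 Exact storage

Put $\zeta_n=\|D_n''\|_\infty$. The bounds on $\nu$ give $\operatorname{osc}D_1\ge ca^3\delta$, so $\zeta_1\ge c\lambda\delta$.

Suppose $\zeta_1,\ldots,\zeta_n\le1/10$. Then $x_{n+1}=P(G,H)$ is smooth. At a maximum and a minimum of $D_n$, we have $G=0$ and opposite weak signs of $H$. Thus $x_{n+1}$ takes the value $\bar x$. Where $|H|=\gamma\zeta_n$, (B.2) gives

$$
|x_{n+1}-\bar x|\ge(\gamma a/2-2h)\zeta_n\ge w:=\gamma a\zeta_n/4 .
$$

The range of $x_{n+1}$ therefore contains an interval of length $w$ with endpoint $\bar x$. On one of its two outer quarters, $|u|\ge\bar x/4$. Since $|\ell'(u)|\ge2|u|/3$, equation (B.1) gives

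$$
w\bar x/24\le\operatorname{osc}\ell(x_{n+1})\le h^2(\zeta_{n+1}+\zeta_n).
$$

For large $\lambda$, it follows that $\zeta_{n+1}\ge c\lambda\zeta_n$.

The hypothesis on $\delta$ now forces a first $n\le T-1$ with $\zeta_n>1/10$. From a critical point of $D_n$, move to the nearest point where $|D_n''|\ge1/10$. There $|D_n'|\le h/10$. The next correction thus contains a failed step with $\theta=\gamma/10$.

### B.3 Lattice storage

Periodicity makes the labels alternate, so $x_n=m_n+b_n\varphi(s/h)$. Define

$$
k=a/h^2,\qquad\zeta_n=|b_n|(m_n+|b_n|)/h^2,\qquad b_0=\zeta_0=0 .
$$

Note that $ka^2=\lambda$. The last-date formula gives $m_1\ge a^2/2$ and $|b_1|\ge\alpha_0a\delta/2$. Hence $\zeta_1\ge c\lambda\delta$.

We prove the following bounds whenever $\zeta_j\le\zeta_*$ for all $j<n$:

$$
m_n\ge c_1(a^2+kb_{n-1}^2),\qquad
|b_n|\ge c_1km_{n-1}|b_{n-1}|,\qquad
\|D_{n-1}''\|_\infty\le C_1\zeta_{n-1}. \tag{B.3}
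$$

The constants $c_1$, $C_1\ge1$ and $\zeta_*=1/(10C_1)$ are fixed before $\lambda$ is taken large. The bounds hold for $n=1$, where the middle one is vacuous. All preceding steps in the induction are regular, so $\|x_n\|_\infty\le Ca$.

**Contribution of later dates.** For $n\ge2$, (B.3) gives

$$
|b_{n-1}|\le C|b_n|/\lambda,\qquad|b_{n-1}|\le Cm_n,\qquad km_n\ge c_1\lambda .
$$

The second estimate uses $a^2+kb^2\ge2\sqrt\lambda\,|b|$. Also $a\zeta_{n-1}\le C|b_n|+kb_{n-1}^2$. Combining these inequalities gives

$$
a\zeta_{n-1}\le C\lambda^{-1}km_n|b_n|,\qquad
a\zeta_{n-1}\le C\lambda^{-1/2}(a^2+kb_n^2). \tag{B.4}
$$

Both are trivial for $n=1$. The first implies

$$
\zeta_n\ge c\lambda\zeta_{n-1}. \tag{B.5}
$$

**Curvature.** Differentiating (B.1) gives

$$
D_n''=\ell''(x_n)(x_n')^2+\ell'(x_n)x_n''+\gamma D_{n-1}''(1+x_n')^2+\gamma D_{n-1}'x_n'' ,
$$

with derivatives of $D_{n-1}$ evaluated at $s+x_n(s)$. The first two terms are bounded in total by $C_2\zeta_n$, where $C_2\ge1$ depends only on $\varphi$. Moreover $|x_n'|+h|x_n''|\le C\sqrt{\zeta_n}$. If $\zeta_n\le\zeta_*$, then (B.5) gives $\|D_n''\|_\infty\le2C_2\zeta_n$ for large $\lambda$. Taking $C_1=2C_2$ propagates the last bound in (B.3) and makes the next step regular.

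Since $a/h$ is even, $s_i-a$ is a node of the same parity as $s_i$, and $x_n'$ vanishes there. Whether or not $\zeta_n\le\zeta_*$, the two parities satisfy

$$
\begin{gathered}
G^\pm=O(h\zeta_{n-1}),\qquad H^\pm=H_0^\pm+O\bigl(\zeta_{n-1}(1+\sqrt{\zeta_n})\bigr),\\
H_0^\pm=\mp\gamma Bh^{-2}b_n\ell'(m_n\pm b_n).
\end{gathered} \tag{B.6}
$$

**Growth.** Suppose $\zeta_n\le\zeta_*$. Then $|H_0^\pm|\le1/10$, and (B.2) shows that the next labels are

$$
y^\pm=P(0,H_0^\pm)+O(a\zeta_{n-1}).
$$

For $m>0$,

$$
b\,\frac{\ell'(m+b)-\ell'(m-b)}2\ge\tfrac23b^2,\qquad
\frac{\ell'(m+b)+\ell'(m-b)}2\ge m .
$$

Convexity of $P(0,\cdot)$ and (B.2) therefore give

$$
\begin{aligned}
m_{n+1}&=\tfrac12(y^++y^-)\ge\tfrac12a^2+\tfrac13\gamma Bkb_n^2-Ca\zeta_{n-1},\\
|b_{n+1}|&=\tfrac{\alpha_0}2|y^+-y^-|\ge\tfrac12\alpha_0\gamma Bkm_n|b_n|-Ca\zeta_{n-1}.
\end{aligned}
$$

By (B.4), each remainder is at most half its leading term for large $\lambda$. This proves (B.3) at $n+1$, with $c_1=\min\{1/4,\gamma B/6,\alpha_0\gamma B/4\}$.

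**Failure.** Equation (B.5) and the hypothesis on $\delta$ give a first $n\le T-1$ with $\zeta_n>\zeta_*$. Since $\zeta_{n-1}\le\min\{1,C\zeta_n/\lambda\}$, the Hessian remainder in (B.6) is at most $C\lambda^{-1/2}\zeta_n$. At the parity with $\pm b_n>0$, we have $H_0^\pm\le-\gamma B\zeta_n$. Thus $H^\pm\le-\gamma B\zeta_*/2$ and $|G^\pm|\le Ch$, which is a failed step. The stored supremum is at least $\min\{1,\alpha_0\}$ times the largest label modulus, and hence at least $ca$.

### B.4 Static correction

Under the baseline tail, each nonzero continuation gap is a constant plus

$$
\gamma^j\ell\bigl(-a+\delta\cos(\pi(s-ja)/h)\bigr)
$$

for some $j\ge0$. Its second derivative is at most $Ca\delta/h^2\le Ca^2$ in modulus. Every step is regular, and (B.2) gives labels $\bar x+O(a^3)$. The last-date labels are also $O(a^2)$. Both storage rules preserve this order. ∎
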